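# Identifying Drift-Diffusion Models from Action Counts Without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift-Diffusion Models (DDMs) of user behavior are fitted to response times, which platforms often cannot release. We ask whether a time-varying drift can instead be recovered from the number of actions in a fixed window. Such data give the probabilities that accumulated evidence reaches each level in a set $U$. We prove that they determine every bounded drift if and only if $\sum_{\ell\in U}\ell^2/(1+\ell^4)=\infty$. Activity rates over a continuum of thresholds therefore suffice, while complete count distributions at finitely many thresholds do not. With one threshold, identification fails at every drift: any small early change can be hidden exactly by a smooth correction in any later window. In contrast, under exponential-polynomial kernels, $O(J)$ count probabilities determine the times of $J$ nudges. All results concern the exact diffusion, without a high-threshold approximation.

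## 1. Introduction

A record of when a person acts says much about what prompted the action. It can also reveal who the person is. Platforms therefore often report coarser quantities, such as whether a user was active on a given day and how many actions she took.

Grivol, Halaburda and Tuzhilin (2026) model these actions by a single-boundary DDM that resets after each response and whose drift reacts to nudges. They approximate the response-time density and use it to time nudges so as to maximize daily activity. They could not test their timing results on notification data, because timestamps in such data are shifted or rounded for privacy.

This raises a question: *does the model need timestamps at all?* Counts do retain some temporal information. A high level of evidence tends to be reached late in the day and a low level early, so different counts are sensitive to different hours.

Our contributions are the following.

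1. We characterize the sets of levels whose crossing probabilities identify the drift (Theorem 3.1). Although the problem is nonlinear, the answer is an exact Müntz condition.

2. We show that no drift is identified, even locally, by its count distribution at one threshold (Theorem 3.2).

3. We show that kernel structure restores identification from finitely many probabilities (Corollary 4.2). The same argument proves that users with higher thresholds should never be nudged earlier (Corollary 4.4).

## 2. Background and Previous work

In a single-boundary Go/No-Go model, noisy evidence accumulates until it triggers an action (Gomez et al., 2007). Response-time data fix a level and record when it is reached. Count data fix a time and record which levels have been reached. We study the inverse problem for the second kind of observation.

### 2.1. Related work

Three literatures bear on this problem: (a) identification from response times, (b) uniqueness and control for the heat equation, and (c) total positivity.

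First, the law of a Brownian first-passage time determines the boundary (Chen et al., 2011; Ekström & Janson, 2016). Fudenberg et al. (2020) identify a two-boundary DDM from choices and response times. These results require the time of each response. The law of the maximum has been computed for special drifts (Janson et al., 2010), but we know of no characterization of when it can be inverted from a set of levels.

Second, identification from *all* levels can be deduced from backward uniqueness for the heat equation on a half-line (Escauriaza et al., 2003; see also Micu & Zuazua, 2001). Our contribution is the exact condition on the levels, together with non-identification at every drift. The condition has the form of the full Müntz theorem (Borwein & Erdélyi, 1996). Our constructions use the method of images (Daniels, 1982), the moment method (Fattorini & Russell, 1971), shrinking control windows (Lebeau & Robbiano, 1995), and Newton iteration with smoothing (Moser, 1961). The derivative formula in Lemma A.2 is known for $C^2$ boundaries (Borovkov & Downes, 2010; Liang & Borovkov, 2024). We need it for bounded drifts, with a remainder controlled at all levels simultaneously.

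Third, Section 4 adapts the path-switching argument of Karlin & McGregor (1959), applied to absorption times by Karlin (1964). The resulting rule of signs is a relative of the Sturm theorem for parabolic equations (Angenent, 1988). We use it to identify and compare nudge schedules.

## 3. Model

Fix a window $[0,a]$. A *drift* is a bounded measurable function $\mu$ on $[0,a]$, and drifts that agree almost everywhere are regarded as equal. This covers assumptions A1–A2 of Grivol et al. (2026). The evidence follows

$$dZ_t=\mu(t)\,dt+dB_t,\qquad Z_0=0, \tag{1}$$

where $B$ is standard Brownian motion. When $Z$ reaches the threshold $u>0$, the user acts and $Z$ returns to zero. The drift runs on calendar time. Let $N_u$ be the number of actions in $[0,a]$.

Write $A_\mu(t)=\int_0^t\mu(s)\,ds$ and $Y_t=B_t+A_\mu(t)$. Each reset subtracts $u$, so the $k$-th action occurs when $Y$ first reaches $ku$. Hence

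$$P(N_u\ge k)=R_\mu(ku),\qquad R_\mu(\ell):=P\Big(\max_{t\le a}Y_t\ge \ell\Big). \tag{2}$$

We call $R_\mu$ the *response curve*. Its value $R_\mu(u)$ is the activity rate of a user with threshold $u$. Independent windows with a common drift and known thresholds reveal $R_\mu$ on a set of levels.

### 3.1. Main Identification Results

**Theorem 3.1.** *Let $U\subset(0,\infty)$ and*

$$\Sigma(U)=\sum_{\ell\in U}\frac{\ell^2}{1+\ell^4}. \tag{3}$$

*(i) If $\Sigma(U)=\infty$ and $R_\mu=R_\nu$ on $U$, then $\mu=\nu$.*

*(ii) If $\Sigma(U)<\infty$, there are nonzero $C^\infty$ drifts $\mu$, of arbitrarily small supremum norm, whose response curve meets that of the zero drift exactly on $U$.*

All proofs are in Appendix A. By (i), one bit per window identifies the drift if the thresholds in the population have a positive accumulation point. By (ii), complete count distributions at finitely many thresholds fail to do so. Some nonzero drifts leave all those distributions exactly as they would be with no drift.

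One might hope that this failure is confined to exceptional drifts. The next theorem shows that it occurs at every drift.

**Theorem 3.2.** *Fix $u>0$, $\varepsilon>0$, times $0<t_0<t_1\le a$, and a drift $\mu$ with $|\mu|\le M$. There is $\delta>0$ with the following property. Let $\nu$ be any drift such that*

$$|\nu|\le M,\qquad \nu=\mu\ \text{ on }(t_0,a],\qquad \|\nu-\mu\|_{L^2}\le\delta .$$

*Then there is $\zeta\in C_c^\infty(t_0,t_1)$ with $\|\zeta\|_\infty\le\varepsilon$ and*

$$R_{\nu+\zeta}(ku)=R_\mu(ku)\qquad\text{for every }k\ge1 .$$

The early change is arbitrary apart from its size, and the correction window may be as short as we like. A single correction restores the entire count distribution of every user whose threshold is a multiple of $u$. In particular, every drift can be altered smoothly, inside any prescribed time interval, without changing those distributions.

## 4. Identification and Timing under Kernel Structure

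The alterations above must oscillate infinitely often, as the next result shows. We say that a function has $n$ *sign changes* if the longest increasing sequence of times at which its values alternate strictly in sign has length $n+1$.

**Theorem 4.1.** *Let $\mu\ne\nu$ and $D=A_\mu-A_\nu$.*

*(i) If $D$ has $n<\infty$ sign changes, then $R_\mu-R_\nu$ has at most $n$ zeros in $(0,\infty)$.*

*(ii) If $D\ge0$ and $D\not\equiv0$ on some $[c,a]$, then $R_\mu(\ell)>R_\nu(\ell)$ for all large $\ell$.*

*(iii) Suppose $D\ge0$ and $D\not\equiv0$ on $[0,c]$, and $D\le0$ on $(c,a]$. Then $R_\mu(\ell')\ge R_\nu(\ell')$ implies $R_\mu(\ell)>R_\nu(\ell)$ for all $0<\ell<\ell'$.*

Part (ii) is a counterpart, for the exact diffusion, of Theorem 4.2 of Grivol et al. (2026). It needs no uniform gap between the cumulative drifts.

Now consider their kernel structure. Nudges at times $x_j$, possibly repeated, produce

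$$\mu(t)=\Psi\Big(\sum_j h(t-x_j)\Big), \tag{4}$$

where $\Psi$ is bounded, continuous and strictly increasing, and $h(s)=0$ for $s\le0$. We say that $h\not\equiv0$ has *order* $m$ if, for $s>0$, it equals $\sum_i c_i(s)e^{-\beta_i s}$ with distinct real $\beta_i$ and real polynomials $c_i$ satisfying $\sum_i(1+\deg c_i)=m$.

**Corollary 4.2.** *Fix $u$, $\Psi$ and $h$, and consider schedules of at most $J$ nudges in $[0,a)$.*

*(i) If $h$ has order $m$, the probabilities $P(N_u\ge k)$, $1\le k\le 2mJ$, determine the schedule.*

*(ii) If $h$ has order one and $\Psi$ is affine on the range of possible inputs, the first $J$ probabilities suffice. No $J-1$ of them do.*

The kernel and threshold need not be known if the whole count distribution is available. Call a drift *piecewise analytic* if $[0,a]$ splits into finitely many intervals, on each of which it agrees with a function analytic near the closure.

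**Corollary 4.3.** *Among piecewise analytic drifts, the law of $N_u$ determines both $u$ and $\mu$.*

Finally, Theorem 4.1 orders the optimal times for a nudge that first excites and then inhibits.

**Corollary 4.4.** *Suppose $h$ is measurable, $h>0$ on $(0,r)$, and $h\le0$ on $[r,\infty)$, where $r>0$. Let $x,x'\in[0,a]$ be single-nudge times maximizing the activity rate at thresholds $u<u'$, respectively. Then $x\le x'$.*

## 5. Examples

Grivol et al. (2026, Appendix D) simulate the kernels $h_1(s)=5e^{-s}$ and $h_2(s)=5(0.3-s)e^{-s}$ with an arctangent $\Psi$. These have orders one and two. For $h_2$, their simulated optimal nudge time rises from $0.01$ to $0.65$ as $u$ goes from $1.5$ to $4.5$. Corollary 4.4 proves that this monotonicity holds at all thresholds. Table 1 collects the consequences for identification.

*Table 1. What counts identify.*

| Observations | Drift class | Identified? |
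|---|---|---|
| Activity rates, thresholds in an interval | Bounded | Yes |
| Activity rates, thresholds $\sqrt1,\sqrt2,\sqrt3,\dots$ | Bounded | Yes |
| Count laws, thresholds $1,2,3,\dots$ | Bounded | At no drift |
| Count laws, finitely many thresholds | Smooth | No |
| One count law, unknown threshold | Piecewise analytic | Yes |
| First $2J$ count probabilities | At most $J$ nudges, kernel $h_1$ | Yes |
| First $4J$ count probabilities | At most $J$ nudges, kernel $h_2$ | Yes |

## 6. Conclusion

Counts can replace timestamps when thresholds are varied enough, in the precise sense of (3), or when the drift has suitable structure. Otherwise, different drifts can generate identical data. These are statements about population distributions. We give no estimation rates, and since large counts are rare, recovery may require very large samples.

## Impact Statement

Our results indicate when aggregate data can support the study of nudges. They also show that removing timestamps need not remove all timing information. They do not constitute a privacy guarantee.

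## A. Proofs

### A.1. Preliminaries

*Table 2. Notation.*

| Symbol | Meaning |
|---|---|
| $p_t(y)$ | Centered Gaussian density with variance $t$ |
| $T_\ell$ | First time $\ell-B_t$ meets the curve $A_\mu$, or $\infty$ if it does not by time $a$ |
| $F^\mu_\ell$ | Law of $T_\ell$ restricted to $[0,a]$ |
| $S_\mu(t,y)$ | Probability that Brownian motion started at time $t$ from $A_\mu(t)+y$ stays strictly above $A_\mu$ until $a$ |
| $\lVert g\rVert_{\rm Lip}$ | Supremum norm plus Lipschitz constant |

Thus $R_\mu(\ell)=1-S_\mu(0,\ell)$. Let $|\mu|\le M$. The reflection principle gives

$$P(B_t\ge\ell+Ma)\le F^\mu_\ell([0,t])\le e^{-(\ell-Ma)_+^2/(2t)}. \tag{5}$$

Comparison with the constant drifts $\pm M$ gives, for $t\le b<a$,

$$c\min(y,1)\le S_\mu(t,y)\le Cy, \tag{6}$$

with positive constants depending only on $M,a,b$. Conditioning on $T_\ell$ gives the classical identity (see Peskir, 2002)

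$$p_t(\ell-z)=\int_0^t p_{t-r}\big(A_\mu(r)-z\big)\,F^\mu_\ell(dr),\qquad z<A_\mu(t). \tag{7}$$

By the Cameron–Martin theorem, $F^\mu_\ell$ has a density. Together with Pinsker's inequality, that theorem also gives

$$\|\mathrm{Law}_\mu(Y)-\mathrm{Law}_\nu(Y)\|_{TV}\le\|\mu-\nu\|_2. \tag{8}$$

For two drifts, $t<a$ and $x\ge\max(A_\mu(t),A_\nu(t))$, put

$$W(t,x)=S_\nu\big(t,x-A_\nu(t)\big)-S_\mu\big(t,x-A_\mu(t)\big).$$

**Lemma A.1.** *Let $\omega$ be a drift with $A_\omega\ge\max(A_\mu,A_\nu)$, and set $g(t)=W(t,A_\omega(t))$. For $x>A_\omega(t)$, we have $W(t,x)=E[g(\theta);\theta<a]$, where $\theta$ is the first time Brownian motion from $(t,x)$ meets $A_\omega$. In particular,*

$$R_\mu(\ell)-R_\nu(\ell)=\int g\,dF^\omega_\ell. \tag{9}$$

*Proof.* Neither lower curve can be met before $\theta$. Apply the strong Markov property at $\theta$. ∎

### A.2. Proof of Theorem 3.1

**Part (i).** Take $M$ bounding both drifts, and apply Lemma A.1 with $\omega\equiv M$. The inverse Gaussian density turns (9) into

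$$R_\mu(\ell)-R_\nu(\ell)=\ell e^{M\ell}\,\Gamma(\ell^2/2),\qquad \Gamma(\lambda)=\int_0^a e^{-\lambda/t}\,\frac{e^{-M^2t/2}}{\sqrt{2\pi t^3}}\,g(t)\,dt .$$

We have $|g|\le1$, and (6) gives $|g(t)|\le Ct$ near zero. Hence $\Gamma$ is bounded and analytic on $\operatorname{Re}\lambda>0$.

By Blaschke's theorem, the positive zeros of a nonzero function of this kind satisfy $\sum\lambda/(1+\lambda^2)<\infty$. Since $\Sigma(U)=\infty$, we get $\Gamma\equiv0$. Uniqueness of Laplace transforms, in the variable $1/t$, gives $g=0$ almost everywhere. Lemma A.1 then shows that $W(t,x)=0$ for $x>Mt$.

Above both curves, $W$ is bounded and has the Brownian mean-value property. It therefore solves $W_t+\frac12W_{xx}=0$ and is real analytic in $x$. It follows that $W$ vanishes on that whole region.

Suppose $A_\mu(t)>A_\nu(t)$ for some $t\in(0,a)$. Letting $x\downarrow A_\mu(t)$ in $W(t,x)=0$ contradicts (6). By symmetry, $A_\mu=A_\nu$.

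**Part (ii).** We perturb the survival function of the zero drift and read off a new boundary from its zero set.

*Step 1: a Laplace transform with prescribed zeros.* List the numbers $\ell^2/2$, $\ell\in U$, as $(\lambda_k)$. Their Blaschke product is

$$\Pi(\lambda)=\prod_{\lambda_k\le1}\frac{\lambda-\lambda_k}{\lambda+\lambda_k}\ \prod_{\lambda_k>1}\frac{\lambda_k-\lambda}{\lambda_k+\lambda}.$$

It converges off $(-\infty,0]$ and has modulus at most one for $\operatorname{Re}\lambda\ge0$, $\lambda\neq0$. Define

$$Q(\lambda)=\Pi(\lambda)\exp\big(-\lambda^{1/2}-\lambda^{-1/2}-2\lambda/a\big).$$

On the imaginary axis,

$$(\Pi'/\Pi)(i\xi)=-2\sum_k\frac{\lambda_k}{\xi^2+\lambda_k^2}.$$

The $n$-th derivative of this sum is $O(|\xi|^{-n}(1+\xi^{-2}))$. Thus every derivative of $\Pi(i\xi)$ is bounded at infinity and grows at most polynomially in $1/|\xi|$ at zero. The exponential factor makes $Q(i\xi)$ a Schwartz function.

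Moreover, $e^{2\lambda/a}Q(\lambda)$ lies in the Hardy space $H^2$ of the right half-plane, and $Q(\bar\lambda)=\overline{Q(\lambda)}$. By the Paley–Wiener theorem, $Q$ is the Laplace transform of a real Schwartz function $q$ supported in $[2/a,\infty)$.

*Step 2: a solution of the heat equation.* Let $\rho(r)=e^{r/2}r^{-1/2}q(1/r)$ for $r>0$, and $\rho(r)=0$ otherwise. Then $\rho$ is smooth and supported in $[0,a/2]$. For $y=x+t>0$, define

$$w(t,x)=\int_0^\infty\rho(t+r)\,\frac{y\,e^{-(y+r)^2/(2r)}}{\sqrt{2\pi r^3}}\,dr=\frac1{2\pi}\int_{\mathbb R}\hat\rho(\xi)\,e^{i\xi t-y(1+\sqrt{1-2i\xi})}\,d\xi .$$

The equality uses the transform of the inverse Gaussian density.

The second expression shows that $w$ is bounded and smooth on the closed half-plane $x+t\ge0$. It also gives $w_t+\frac12w_{xx}=0$ and $w(0,0)=\rho(0)=0$. The first expression shows that $w=0$ for $t\ge a/2$, and that

$$w(0,\ell)=(2\pi)^{-1/2}\,\ell e^{-\ell}\,Q(\ell^2/2). \tag{10}$$

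*Step 3: the boundary.* Let $v(t,x)=2\Phi(x/\sqrt{a-t})-1$, where $\Phi$ is the standard normal distribution function. Extend $w$ smoothly to the plane. Since $v(t,0)=0$ and $v_x(t,0)>0$, the implicit function theorem gives, for small $\epsilon$, a unique small solution $A_\epsilon(t)$ of

$$(v+\epsilon w)(t,A_\epsilon(t))=0,\qquad 0\le t\le3a/4 .$$

It is smooth, and its $C^1$ norm is $O(\epsilon)$. By uniqueness it vanishes at $t=0$ and for $t\ge a/2$, so we may extend it by zero to $[0,a]$.

Put $\mu=A_\epsilon'$. Once $|\mu|<1$, the curve lies in the half-plane $x+t\ge0$. The process $(v+\epsilon w)(t,\ell-B_t)$, stopped at $T_\ell$, is then a bounded martingale. It converges almost surely to $\mathbf 1\{T_\ell>a\}$ as $t\uparrow a$. Therefore

$$R_\mu(\ell)=R_0(\ell)-\epsilon\,w(0,\ell).$$

For $\epsilon\ne0$, (10) shows that the two curves agree exactly on $U$. Since $U$ is countable, $\mu\neq0$. ∎

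### A.3. Proof of Theorem 3.2

We solve the infinitely many equations by Newton's method. Each step cancels the current error using slightly later times than the previous step.

Assume $\varepsilon\le1$, and enlarge $M$ by one to leave room for the correction. Fix times

$$t_0<r_1<r_2<r_3<r_4<b<t_1 .$$

Constants $C$ may depend on these times and on $a,u,M,\mu$.

Set $\lambda_k=k^2u^2/2$. Let $\mathcal X_t$ be the space of real sequences with finite norm

$$\|d\|_t=\sum_{k\ge1}|d_k|\,e^{\lambda_k/t}.$$

For $t<t'$, the inclusion $\mathcal X_t\subset\mathcal X_{t'}$ is compact. Write

$$\mathbf R_\omega=\big(R_\omega(ku)\big)_{k\ge1},\qquad L_\omega g=\Big(\int g\,dF^\omega_{ku}\Big)_{k\ge1}.$$

Throughout, $|\omega|\le M$ and $t_0\le t<t'\le b$. Since $1/t-1/t'\ge(t'-t)/a^2$, completing the square gives

$$\sum_{k\ge1}e^{Ck-\lambda_k/t+\lambda_k/t'}\le e^{C'/(t'-t)}. \tag{11}$$

By (5), $F^\omega_{ku}([0,t])\le e^{Ck-\lambda_k/t}$. Hence

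$$\|L_\omega g\|_{t'}\le e^{C/(t'-t)}\|g\|_\infty\qquad\text{if }g=0\text{ on }(t,a]. \tag{12}$$

**Lemma A.2 (Linearization).** *There is a function $\kappa_\omega:[0,b]\to[1/C,C]$, with $\frac14$-Hölder constant at most $C$, such that the following holds. If $\gamma$ is Lipschitz, $\gamma(0)=0$, $\gamma=0$ on $[t,a]$, and $\sigma=\|\gamma'\|_2\le1$, then*

$$\|\mathbf R_{\omega+\gamma'}-\mathbf R_\omega-L_\omega(\kappa_\omega\gamma)\|_{t'}\le e^{C/(t'-t)}\sigma^2 .$$

*Proof.* Assume $\sigma>0$. Fix $\ell=ku$, let $Y$ have drift $\omega$, and consider the event

$$H=\Big\{\max_{[0,t]}Y\ge\ell>\max_{[t,a]}Y\Big\}.$$

Adding $\gamma$ does not change $Y$ on $[t,a]$. The Cameron–Martin formula therefore gives

$$R_{\omega+\gamma'}(\ell)-R_\omega(\ell)=E\big[\mathbf 1_H\,(e^{\sigma\xi-\sigma^2/2}-1)\big],$$

where $\xi=\sigma^{-1}\int\gamma'\,dB$ is standard normal. Taylor's theorem gives $|e^{\sigma\xi-\sigma^2/2}-1-\sigma\xi|\le C\sigma^2e^{2|\xi|}$.

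With $\beta=(\ell-Ma)_+/\sqrt t$, (5) gives $P(H)\le e^{-\beta^2/2}$. Thus

$$E[\mathbf 1_He^{2|\xi|}]\le e^{2\beta}P(H)+E\big[e^{2|\xi|};|\xi|>\beta\big]\le Ce^{2\beta-\beta^2/2}\le e^{Ck-\lambda_k/t}.$$

By (11), the remainder has the required size. It remains to identify the linear term $E[\mathbf 1_H\sigma\xi]$, which is the derivative of $R_{\omega+\epsilon\gamma'}(\ell)$ at $\epsilon=0$.

Suppose first that $\omega$ is smooth. Then $S=S_\omega$ is smooth up to $y=0$ before time $a$, and

$$S_t+\tfrac12S_{yy}-\omega S_y=0,\qquad S(\cdot,0)=0,\qquad 0\le S\le1 .$$

We use the local $W^{2,1}_p$ estimate and the parabolic Sobolev embedding (Ladyzhenskaya et al., 1968, §IV.10 and Lemma II.3.3). For such a solution, they show that $S_y$ is bounded and $\frac14$-Hölder in time on $[0,b]\times[0,\infty)$, with constants depending only on $M,a,b$. Set $\kappa_\omega(r)=S_y(r,0)$. Its lower bound follows from (6).

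Let $\theta=T_\ell\wedge t$, and let $E^\epsilon$ denote expectation under the drift $\omega+\epsilon\gamma'$. Itô's formula gives

$$R_{\omega+\epsilon\gamma'}(\ell)-R_\omega(\ell)=\epsilon\,E^\epsilon\int_0^\theta\gamma'(r)\,S_y(r,\ell-Y_r)\,dr .$$

Divide by $\epsilon$ and let $\epsilon\to0$, using (8). The function $S_y$ solves the same differential equation as $S$. So under the drift $\omega$, the process $S_y(r,\ell-Y_r)$ stopped at $\theta$ is a bounded martingale. The derivative is therefore

$$E\big[\gamma(\theta)\,S_y(\theta,\ell-Y_\theta)\big]=\int\gamma\,\kappa_\omega\,dF^\omega_\ell,$$

where we used $\gamma(0)=\gamma(t)=0$.

For general $\omega$, choose smooth $\omega_n\to\omega$ in $L^2$ with $|\omega_n|\le M$. By Arzelà–Ascoli, a subsequence of $\kappa_{\omega_n}$ converges uniformly, and we call its limit $\kappa_\omega$. The estimate passes to the limit by (8) and Fatou's lemma. ∎

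**Lemma A.3 (Linear problem).** *There is $\delta_0>0$ such that, if $\|\omega-\mu\|_2\le\delta_0$ and $r_4\le t<t'\le b$, then every $d\in\mathcal X_t$ equals $L_\omega g$ for some $g$ supported in $[r_1,t']$ with*

$$\|g\|_{\rm Lip}\le e^{C/(t'-t)}\|d\|_t .$$

*Proof. Step 1: a solution supported in $[0,t']$.* This step applies to all $|\omega|\le M$ and $t_0\le t<t'\le b$.

By the classical Gram determinant formula, the distance in $L^2(0,\infty)$ from $e^{-\lambda_ks}$ to the span of the other exponentials is

$$\frac1{\sqrt{2\lambda_k}}\prod_{j\ne k}\frac{|j^2-k^2|}{j^2+k^2}=\frac{\pi}{u\sinh\pi k}.$$

So there are functions $q_k$ with $\int_0^\infty e^{-\lambda_js}q_k(s)\,ds=\mathbf 1\{j=k\}$ and $\|q_k\|_2\le ue^{\pi k}$.

Choose an integer $k_0$ with $k_0u\ge Ma+1$, and put

$$q(s)=\sum_k d_k\,e^{\lambda_{k+k_0}/t'}\,q_{k+k_0}(s-1/t'),\qquad s>1/t'.$$

By (11), $\|q\|_2\le e^{C/(t'-t)}\|d\|_t$. Define

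$$(G_\omega d)(r)=\sqrt{2\pi}\int_r^{t'}p_{s-r}\big(A_\omega(r)+k_0u\big)\,s^{-3/2}q(1/s)\,ds$$

for $r\le t'$, and $(G_\omega d)(r)=0$ for $r>t'$.

The spatial argument of the heat kernel is at least one. The kernel and its first derivatives are thus bounded by $Ce^{-1/(4(s-r))}\le Ce^{-1/(4s)}$. By Cauchy–Schwarz,

$$\|G_\omega d\|_{\rm Lip}\le e^{C/(t'-t)}\|d\|_t,\qquad \|(G_\omega-G_\mu)d\|_\infty\le e^{C/(t'-t)}\|A_\omega-A_\mu\|_\infty\|d\|_t. \tag{13}$$

Fubini's theorem and (7), with $z=-k_0u$, give

$$(L_\omega G_\omega d)_k=\int_0^{t'}e^{-\lambda_{k+k_0}/s}\,s^{-2}q(1/s)\,ds=d_k .$$

*Step 2: $L_\mu C_c^\infty(r_1,r_2)$ is dense in $\mathcal X_{r_3}$.* By Hahn–Banach, it suffices to show that a sequence with $|c_k|\le e^{\lambda_k/r_3}$ that annihilates this subspace is zero.

For such a sequence, $F=\sum_kc_kF^\mu_{ku}$ converges in total variation on $[0,r_2]$ and vanishes on $(r_1,r_2)$. Fix $s\in(r_1,r_2)$. Sum (7) at time $s$ against $c_k$ and divide by $p_s(z)$. For real $z\le-Ma-1$, this gives

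$$\sum_kc_ke^{-\lambda_k/s}e^{kuz/s}=\int_0^{r_1}\sqrt{\frac s{s-r}}\,\exp\Big(\frac{-rz^2/s+2zA_\mu(r)-A_\mu(r)^2}{2(s-r)}\Big)F(dr).$$

Both sides are entire, so the identity holds for all complex $z=x+iy$. Since $|A_\mu(r)|\le Mr$, the numerator in the exponent has real part at most

$$r\big(y^2/s-x^2/s+2M|x|\big)\le r\big(y^2/s+M^2s\big).$$

The right side is therefore bounded on the strip $|y|\le\pi s/u$. The left side has period $2\pi is/u$, so it is bounded on $\mathbb C$ and hence constant. It is a power series in $e^{uz/s}$ with no constant term. Thus every $c_k$ is zero.

*Step 3: removing the early part of the support.* Let $\chi$ be smooth, equal to $0$ on $[0,r_1]$ and to $1$ on $[r_2,a]$. Let $G^0_\omega$ be the operator of Step 1 for $(t,t')=(r_3,r_4)$. Then

$$L_\omega\chi G^0_\omega=I-K_\omega,\qquad K_\omega=L_\omega(1-\chi)G^0_\omega .$$

By (12), $K_\omega$ maps $\mathcal X_{r_3}$ boundedly into $\mathcal X_{(r_2+r_3)/2}$, so it is compact on $\mathcal X_{r_3}$. The range of $I-K_\mu$ is thus closed and of finite codimension. By Step 2, there is a finite-dimensional space $V\subset C_c^\infty(r_1,r_2)$ such that

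$$\Lambda_\omega:\mathcal X_{r_3}\times V\to\mathcal X_{r_3},\qquad \Lambda_\omega(d,\phi)=d-K_\omega d+L_\omega\phi$$

is onto when $\omega=\mu$.

As $\|\omega-\mu\|_2\to0$, (5), (8) and dominated convergence give

$$\sum_ke^{\lambda_k/r_3}\,\big|F^\omega_{ku}-F^\mu_{ku}\big|([0,r_2])\to0 .$$

With (13), this shows that $\Lambda_\omega\to\Lambda_\mu$ in operator norm. By the open mapping theorem and successive approximation, $\Lambda_\omega$ is onto for $\|\omega-\mu\|_2\le\delta_0$, with a uniform bound on suitably chosen preimages.

Since $\Lambda_\omega(d,\phi)=L_\omega(\chi G^0_\omega d+\phi)$, every $\tilde d\in\mathcal X_{r_3}$ equals $L_\omega\tilde g$ for some $\tilde g$ supported in $[r_1,r_4]$ with $\|\tilde g\|_{\rm Lip}\le C\|\tilde d\|_{r_3}$.

Now let $d\in\mathcal X_t$. Apply the last statement to $\tilde d=L_\omega(1-\chi)G_\omega d$, and set $g=\chi G_\omega d+\tilde g$. Then $L_\omega g=d$, and the bound follows from (12) and (13). ∎

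**The iteration.** Let $s_j=b-1/j$, $\Delta_j=s_{j+1}-s_j$ and $\eta_j=e^{-20j^3}$. Note that $\Delta_j\ge1/(2j^2)$. For $j$ at least a large integer $j_0$, we construct drifts $\omega_j$ with $|\omega_j|\le M$ and $\|\omega_j-\mu\|_2\le\delta_0$, whose errors $d^j=\mathbf R_\mu-\mathbf R_{\omega_j}$ satisfy

$$\|d^j\|_{s_j}\le e^{-j^4}. \tag{14}$$

Given $\omega_j$, Lemma A.3 provides $g_j$ supported in $[r_1,s_j+\Delta_j/3]$ with

$$L_{\omega_j}g_j=d^j,\qquad \|g_j\|_{\rm Lip}\le e^{Cj^2-j^4}.$$

The function $g_j/\kappa_{\omega_j}$, extended by zero, has $\frac14$-Hölder norm at most $e^{Cj^2-j^4}$. Let $\gamma_j$ be its mollification at scale $\eta_j$. For large $j$, it is supported in $[(t_0+r_1)/2,\ s_j+2\Delta_j/3]$, and

$$\|\kappa_{\omega_j}\gamma_j-g_j\|_\infty\le e^{Cj^2-j^4-5j^3},\qquad \|\gamma_j^{(n)}\|_\infty\le C_n\,e^{Cj^2-j^4+20nj^3}. \tag{15}$$

Set $\omega_{j+1}=\omega_j+\gamma_j'$. The new error is $L_{\omega_j}(g_j-\kappa_{\omega_j}\gamma_j)$ minus the remainder in Lemma A.2. By that lemma, (12) and (15),

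$$\|d^{j+1}\|_{s_{j+1}}\le e^{Cj^2}\big(e^{-j^4-5j^3}+e^{-2j^4+40j^3}\big)\le e^{-(j+1)^4}$$

for large $j$.

The constants do not depend on $j_0$ or $\delta$. Fix $j_0$ so large that $s_{j_0}\ge r_4$, that the preceding statements hold for $j\ge j_0$, and that the bounds on $\|\gamma_j'\|_\infty$ in (15) sum over $j\ge j_0$ to at most

$$\min\{\varepsilon/2,\ \delta_0/(2\sqrt a),\ 1/\sqrt a\}.$$

To start, fix $\psi\in C_c^\infty(r_1,r_2)$ with integral one, and put

$$\zeta_0=-\psi\int_0^{t_0}(\nu-\mu)\,ds,\qquad \omega_{j_0}=\nu+\zeta_0 .$$

Then $A_{\omega_{j_0}}-A_\mu$ vanishes after $r_2$, and $\|\omega_{j_0}-\mu\|_2\le C\delta$. For small $\delta$, Lemma A.2 at $\mu$ and (12) give $\|d^{j_0}\|_{r_4}\le C\delta$. Choose $\delta$ so small that (14) holds at $j_0$, $\|\zeta_0\|_\infty\le\varepsilon/2$, and $\|\omega_{j_0}-\mu\|_2\le\delta_0/2$. All iterates then satisfy the required bounds, and the induction proceeds.

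By (15), the series $\zeta=\zeta_0+\sum_{j\ge j_0}\gamma_j'$ converges in every $C^n$ norm. Its sum is supported in $[(t_0+r_1)/2,\,b]$ and satisfies $\|\zeta\|_\infty\le\varepsilon$. Finally, (8) and (14) give $\mathbf R_{\nu+\zeta}=\mathbf R_\mu$. ∎

### A.4. Proof of Theorem 4.1

Apply Lemma A.1 with $A_\omega=\max(A_\mu,A_\nu)$, which is Lipschitz. By (6), $g$ has the same sign as $D$ on $[0,a)$.

**Part (i).** Split $[0,a)$ into consecutive intervals $I_0,\dots,I_n$, on each of which $D$ has one weak sign and is not identically zero. Let $g_j=|g|\mathbf 1_{I_j}$, extended by zero to $[0,\infty]$. We claim that, for $0<\ell_0<\dots<\ell_n$,

$$\det\Big[\int g_j\,dF^\omega_{\ell_i}\Big]_{i,j=0}^n>0. \tag{16}$$

Run independent Brownian motions from $\ell_0,\dots,\ell_n$, and let $T^i$ be the time the $i$-th meets $A_\omega$. By independence, the determinant equals $E\det[g_j(T^i)]$.

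Say that paths $i\neq i'$ *collide* if they meet by time $T^i\wedge T^{i'}\wedge a$. At the first collision, exchange the futures of the two paths. By the strong Markov property this preserves the joint law, and it exchanges two rows of $[g_j(T^i)]$. The collision event thus contributes zero to the expectation.

Without a collision, $T^0\le\dots\le T^n$. The determinant then reduces to $\prod_ig_i(T^i)\ge0$.

For strict positivity, choose $t_i$ in the interior of $I_i$ with $D(t_i)\ne0$. With positive probability, each path $i$ stays uniformly close to $A_\omega(t)+\ell_i(1-t/t_i)$. On that event there is no collision and each $T^i$ is close to $t_i$, so the product is positive. This proves (16).

By (9), $R_\mu(\ell)-R_\nu(\ell)=\sum_j\pm\int g_j\,dF^\omega_\ell$, with signs that do not depend on $\ell$. Vanishing at $n+1$ levels would contradict (16).

**Part (ii).** We have $|g|\le1$ everywhere and $g\ge0$ on $[c,a)$. By (6), $g\ge\epsilon>0$ on some $[c_1,c_2]$ with $c<c_1<c_2<a$. Thus

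$$R_\mu(\ell)-R_\nu(\ell)\ge\epsilon F^\omega_\ell([0,c_2])-(1+\epsilon)F^\omega_\ell([0,c_1]).$$

By (5), $\log F^\omega_\ell([0,t])\sim-\ell^2/(2t)$, so the first term dominates for large $\ell$.

**Part (iii).** If $D\ge0$ everywhere, use (16) with $n=0$. Otherwise $R_\mu-R_\nu=f_0-f_1$, where $f_j(\ell)=\int g_j\,dF^\omega_\ell>0$. By (16) with $n=1$, the ratio $f_1/f_0$ is strictly increasing, which gives the claim. ∎

### A.5. Proofs of the corollaries

*Proof of Corollary 4.2.* We use one elementary fact. If $\int_0^tf$ takes alternating signs at $n+1$ times, its successive increments, starting from time zero, also alternate. So $[0,a]$ cannot be split into $n$ intervals on each of which $f$ has one weak sign almost everywhere.

(i) Let two different schedules give drifts $\mu$ and $\nu$. Since $\Psi$ is strictly increasing, $\mu-\nu$ has the sign of

$$\sum_{i=1}^{n}\alpha_i\,h(t-z_i),$$

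where $z_1<\dots<z_n<a$, $1\le n\le2J$, and $\alpha_i\ne0$. Set $z_{n+1}=a$. The sum vanishes before $z_1$ and is not identically zero on $(z_1,z_2)$, so $\mu\ne\nu$.

On each $(z_i,z_{i+1})$, the sum is a real exponential polynomial of order at most $m$. By Rolle's theorem and induction, it vanishes identically or has at most $m-1$ zeros. Hence $[0,a]$ splits into at most $2mJ$ intervals on which $\mu-\nu$ has one weak sign. So $D$ has at most $2mJ-1$ sign changes, and Theorem 4.1(i) applies.

(ii) Let $h(s)=\alpha e^{-\beta s}$, and let $f(s)$ be the difference between the numbers of nudges sent by time $s$. Then $D(t)$ is a nonzero multiple of

$$e^{-\beta t}\int_0^te^{\beta s}f(s)\,ds .$$

The function $f$ is integer valued and is built from zero by at most $2J$ unit jumps. Taking $n+1$ values of alternating sign requires at least $2n+1$ jumps. So $f$, and hence $D$, has at most $J-1$ sign changes, and $J$ probabilities suffice.

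Conversely, the probabilities are continuous in the schedule by (8). By invariance of domain, no continuous map from an open subset of $\mathbb R^J$ to $\mathbb R^{J-1}$ is injective. ∎

*Proof of Corollary 4.3.* By (2) and (5), $k^{-2}\log P(N_u\ge k)\to-u^2/(2a)$, which determines $u$. For two distinct piecewise analytic drifts, $D$ has finitely many sign changes. By Theorem 4.1(i), their response curves cannot agree at all multiples of $u$. ∎

*Proof of Corollary 4.4.* Let

$$H(s)=\int_0^s\big[\Psi(h(v))-\Psi(0)\big]\,dv .$$

This function is zero for $s\le0$, strictly increasing on $[0,r]$, and nonincreasing afterwards.

Suppose $x'<x$, and let $\mu$ and $\nu$ be the drifts for nudges at $x'$ and $x$. Then $D(t)=H(t-x')-H(t-x)$. It is positive just after $x'$, nonnegative up to $x'+r$, nonincreasing on $[x'+r,x+r]$, and nonpositive thereafter. So Theorem 4.1(iii) applies.

Optimality of $x'$ gives $R_\mu(u')\ge R_\nu(u')$. Hence $R_\mu(u)>R_\nu(u)$, which contradicts the optimality of $x$. ∎
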